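\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Pl}{\mathbb{P}l}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem*{deplemma}{Depoissonization Lemma}
\newtheorem{proposition}{Proposition}[section]

\title{Variance of the Number of Descents in the Bulk of\\ Plancherel Young Diagrams: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tolmachov's theorem that the number of descents of a
Plancherel Young diagram in a bulk interval of length $L\to\infty$ has variance
asymptotic to $\pi^{-2}\log L$. Starting from the determinantal formula for the
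poissonized measure, we compute the variance from the three-term recurrence for
Bessel functions and Parseval's identity. We return to diagrams of fixed size by
a coupling and the Cauchy--Schwarz inequality. The proof uses no steepest descent
and no complex poissonization parameter. It also gives the error term
$O(\sqrt{\log L})$, uniformly on compact parts of the bulk.
\end{abstract}

\section{Introduction}

Let $\Y_n$ be the set of \emph{Young diagrams} with $n$ cells, that is, of
sequences of integers $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $|\lambda|=n$.
The numbers $\lambda_l-l$, $l\ge1$, are the \emph{descents} of $\lambda$. They
mark the downward steps of the boundary when the diagram is rotated by $\pi/4$.
Put $c_k(\lambda)=1$ if $k$ is a descent and $c_k(\lambda)=0$ otherwise. For
integers $x\le y$ consider the \emph{linear statistic}
$$
S_{x,y}(\lambda)=\sum_{k=x}^{y}c_k(\lambda).
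$$
Write $\dim\lambda$ for the number of standard tableaux of shape $\lambda$. The
\emph{Plancherel measure} is the probability measure
$\Pl^{(n)}(\lambda)=(\dim\lambda)^2/n!$ on $\Y_n$.

Near a point $a\sqrt n$ with $|a|<2$, the descents converge to the discrete sine
process \cite{BOO}, whose number variance is logarithmic. Tolmachov
\cite[Theorem~1]{T} showed that the logarithmic law holds for the Plancherel
measure itself, on every growing interval in the bulk. His result is the limit
\eqref{limit} below. We prove it anew, with an error term.

\begin{theorem}\label{main}
Let $0<\rho<2$. For $n\ge1$ and integers $x<y$ in $[-\rho\sqrt n,\rho\sqrt n]$,
put $L=y-x+1$. Then
\begin{equation}\label{rate}
\Var_{\Pl^{(n)}}S_{x,y}=\frac{\log L}{\pi^2}+O\bigl(\sqrt{\log L}\bigr),
\end{equation}
where the constant depends only on $\rho$. In particular, if $x_n/\sqrt n\to a$
and $y_n/\sqrt n\to b$ with $a,b\in(-2,2)$, and $y_n-x_n\to+\infty$, then
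\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{\Var_{\Pl^{(n)}}S_{x_n,y_n}}{\log(y_n-x_n)}=\frac1{\pi^2}.
\end{equation}
\end{theorem}

\paragraph{Plan of the proof and organization of the paper}
Like \cite{T}, we first treat diagrams of Poisson size. Section~\ref{sec_setup}
reduces the theorem to two statements, and Section~\ref{sec_poiss} proves the
first of them, the asymptotics of the poissonized variance. Two changes make the
argument shorter.

In \cite{T} the return to fixed size is analytic. All estimates are therefore
needed for complex values of the parameter, and the variance must first be
replaced by a second moment about the limit shape, using sharp density estimates
from \cite{Bu}. In Section~\ref{sec_depoiss} we show instead that poissonization
changes the standard deviation of $S_{x,y}$ by at most $\sqrt{12}$, for every $n$
and every interval. The mean is never computed.

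The kernel is bounded in \cite{T} by steepest descent for a double contour
integral, separately in the bulk, at the edge and beyond the edge. The main term
comes from Debye's asymptotics. Here Parseval's identity disposes of everything
outside the bulk. What we need in the bulk is derived in Section~\ref{sec_est}
from the generating function of the Bessel functions.

The proof quotes two results: the determinantal formula \eqref{det} and the
branching rule \eqref{branch}. Both are exact identities.

\section{Poissonization}\label{sec_setup}

For $\theta>0$ the \emph{poissonized Plancherel measure} is the mixture
$$
\Pl_{\theta^2}=e^{-\theta^2}\sum_{m\ge0}\frac{\theta^{2m}}{m!}\,\Pl^{(m)}.
$$
The Bessel functions $J_k=J_k(2\theta)$, $k\in\Z$, are real and are defined by
\begin{equation}\label{gen}
\sum_{k\in\Z}J_ke^{ikt}=e^{2i\theta\sin t}.
\end{equation}
Differentiation in $t$ and Parseval's identity give, respectively,
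\begin{equation}\label{bessel}
J_{k-1}+J_{k+1}=\frac k\theta J_k,\qquad\qquad
\sum_{k\in\Z}J_{k+s}J_{k+s'}=\delta_{ss'}.
\end{equation}
Borodin, Okounkov and Olshanski \cite[Theorem~2 and Proposition~2.9]{BOO} and
Johansson \cite{J2} proved that, for distinct integers $k_1,\dots,k_m$,
\begin{equation}\label{det}
\E_{\Pl_{\theta^2}}(c_{k_1}\cdots c_{k_m})=\det[K(k_p,k_q)]_{p,q=1}^m,
\qquad K(j,k)=\sum_{s\ge1}J_{j+s}J_{k+s},
\end{equation}
and that off the diagonal the \emph{Bessel kernel} $K$ equals
\begin{equation}\label{CD}
K(j,k)=\theta\,\frac{J_jJ_{k+1}-J_{j+1}J_k}{j-k}.
\end{equation}
The orthogonality in \eqref{bessel} gives $\sum_kK(j,k)^2=K(j,j)$. With
$I=[x,y]\cap\Z$ we obtain the standard formula (cf.\ \cite[Proposition~4.2]{Bu})
\begin{equation}\label{var}
\Var_{\Pl_{\theta^2}}S_{x,y}=\sum_{j\in I}K(j,j)-\sum_{j,k\in I}K(j,k)^2
=\sum_{j\in I}\sum_{k\notin I}K(j,k)^2 .
\end{equation}

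\begin{proposition}\label{poissmain}
Let $0<\rho<2$. For $\theta\ge1$ and integers $x<y$ in
$[-\rho\theta,\rho\theta]$, put $L=y-x+1$. Then, with a constant depending only
on $\rho$,
$$
\Var_{\Pl_{\theta^2}}S_{x,y}=\frac{\log L}{\pi^2}+O(1).
$$
\end{proposition}

The leading term is in \cite[Proposition~2.1]{T}. Its analogue for a half-line
was stated earlier by Bogachev and Su \cite[Lemma~1]{BS}, who rely on asymptotics
of Bessel functions in several regimes. For related variance asymptotics for free
fermions, by semiclassical methods, see \cite{SLMS,DL}.

The next lemma replaces the analytic depoissonization of \cite{BOO,Bu,T}.

\begin{deplemma}
For all $n\ge1$ and all integers $x\le y$,
$$
\Bigl|\sqrt{\Var_{\Pl^{(n)}}S_{x,y}}-\sqrt{\Var_{\Pl_{n}}S_{x,y}}\Bigr|\le\sqrt{12},
$$
where $\Pl_n$ is the poissonized measure with $\theta^2=n$.
\end{deplemma}

\section{Asymptotics of the poissonized variance}\label{sec_poiss}

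\subsection{Estimates of the Bessel kernel}

In the bulk, $K$ is close to a sine kernel with slowly varying frequency. We use
this fact in the following form, proved in Section~\ref{sec_est}.

\begin{proposition}\label{bulk}
Let $0<r<2$, $\theta\ge1$ and $B=[-r\theta,r\theta]\cap\Z$. There are complex
numbers $z_k$, $k\in B$, such that, with constants depending only on $r$,
\begin{align}
K(j,k)&=\frac{\im(z_j\bar z_k)}{j-k}+O(\theta^{-1})
  &&\text{for } j\ne k \text{ in } B,\label{est1}\\
\sum_{k=p}^{q}z_k^2&=O(1)&&\text{for } p\le q \text{ in } B,\label{est2}\\
|z_k|^2&=\frac1\pi+O(\theta^{-1/4})&&\text{for } k\in B.\label{est3}
\end{align}
\end{proposition}

\subsection{Proof of Proposition \ref{poissmain}}

Take $r=(\rho+2)/2$, and note that $L\le5\theta$. Split the pairs in \eqref{var}
into
$$
M=I\times(B\setminus I),\qquad R=I\times(\Z\setminus B).
$$
For each $d\ge1$, exactly $2\min(d,L)$ pairs $(j,k)\in M\cup R$ have $|j-k|=d$.

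\paragraph{Estimate in $R$.}
Here $|j-k|>(r-\rho)\theta$. By \eqref{CD} and $\sum_kJ_k^2=1$,
$$
\sum_RK(j,k)^2\le\frac1{(r-\rho)^2}\sum_{j,k\in\Z}(J_jJ_{k+1}-J_{j+1}J_k)^2
\le\frac4{(r-\rho)^2}.
$$
Also $\sum_R(j-k)^{-2}=O(L/\theta)=O(1)$, so that
\begin{equation}\label{harm}
\sum_M\frac1{(j-k)^2}=\sum_{d\ge1}\frac{2\min(d,L)}{d^2}+O(1)=2\log L+O(1).
\end{equation}

\paragraph{Asymptotics in $M$.}
Here $|j-k|\le4\theta$, and the $z_k$ are bounded by \eqref{est3}. Square
\eqref{est1} and use $2(\im w)^2=|w|^2-\re w^2$:
$$
K(j,k)^2=\frac{|z_j|^2|z_k|^2}{2(j-k)^2}
-\frac{\re(\bar z_j^{\,2}z_k^2)}{2(j-k)^2}+O\Bigl(\frac1{\theta|j-k|}\Bigr).
$$
We sum each term over $M$. The third contributes
$O\bigl(\sum_{d\le4\theta}2d/(\theta d)\bigr)=O(1)$.

For the second, fix $j\in I$. The weights $(j-k)^{-2}$ decrease as $k$ moves away
from $I$ on either side. Summation by parts and \eqref{est2} therefore give
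$$
\sum_{k\in B\setminus I}\frac{z_k^2}{(j-k)^2}
=O\Bigl(\frac1{(y+1-j)^2}+\frac1{(j-x+1)^2}\Bigr),
$$
and the sum of these bounds over $j\in I$ is $O(1)$.

By \eqref{est3} and \eqref{harm}, the first term contributes
$$
\Bigl(\frac1{2\pi^2}+O(\theta^{-1/4})\Bigr)\bigl(2\log L+O(1)\bigr)
=\frac{\log L}{\pi^2}+O(1).
$$
This proves Proposition~\ref{poissmain}.\qed

\section{Depoissonization}\label{sec_depoiss}

Write $\mu\nearrow\lambda$ if $\lambda$ is obtained from $\mu$ by adding one
cell. The branching rule \cite[Section~2.8]{Sa} says that, for $\lambda\in\Y_m$
and $\mu\in\Y_{m-1}$ respectively,
\begin{equation}\label{branch}
\sum_{\mu:\,\mu\nearrow\lambda}\dim\mu=\dim\lambda,\qquad\qquad
\sum_{\lambda:\,\mu\nearrow\lambda}\dim\lambda=m\dim\mu .
\end{equation}
The \emph{Plancherel growth process}
$\varnothing=\lambda^0\nearrow\lambda^1\nearrow\cdots$ is the Markov chain whose
$m$th step goes from $\mu$ to $\lambda$ with probability $\dim\lambda/(m\dim\mu)$.
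Each of the $\dim\lambda$ paths from $\varnothing$ to $\lambda\in\Y_m$ has
probability $\dim\lambda/m!$. Hence $\lambda^m$ has law $\Pl^{(m)}$.

The \emph{content} of a cell is its column number minus its row number. Adding a
cell of content $x$ moves one descent from $x-1$ to $x$ and leaves the others in
place. So if $\xi_m(x)$ is the indicator that the $m$th added cell has content
$x$, then
\begin{equation}\label{flux}
S_{x,y}(\lambda^m)-S_{x,y}(\lambda^{m-1})=\xi_m(x)-\xi_m(y+1).
\end{equation}

Vershik and Kerov \cite{VK} showed by Cauchy--Schwarz that the first row grows at
step $m$ with probability at most $m^{-1/2}$. We adapt their idea to a diagonal
and to several steps at once. The bound \eqref{up} below is the known norm of the
up operator of Young's lattice (cf.\ \cite{St}). Monotonicity in the size of the
diagram has also been used before to depoissonize distribution functions
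\cite{J1}, \cite[Section~4]{BOO}.

\begin{proposition}\label{steps}
For every $x\in\Z$ and every finite set $A$ of positive integers,
$$
\E\prod_{m\in A}\xi_m(x)\le\prod_{m\in A}\frac1{\sqrt m}.
$$
\end{proposition}

\begin{proof}
For $\lambda\in\Y_m$ let $f_m(\lambda)$ count the paths from $\varnothing$ to
$\lambda$ whose $l$th cell has content $x$ for all $l\in A$ with $l\le m$. Let
$\|f_m\|$ be its norm in $\ell^2(\Y_m)$, so that $\|f_0\|=1$.

If $m\notin A$, then $f_m(\lambda)=\sum_{\mu\nearrow\lambda}f_{m-1}(\mu)$.
Cauchy--Schwarz and the two identities \eqref{branch} give
\begin{equation}\label{up}
\|f_m\|^2\le\sum_{\lambda\in\Y_m}\dim\lambda
\sum_{\mu:\,\mu\nearrow\lambda}\frac{f_{m-1}(\mu)^2}{\dim\mu}=m\,\|f_{m-1}\|^2 .
\end{equation}
If $m\in A$, then $f_m(\lambda)=f_{m-1}(\mu)$, where $\mu$ is $\lambda$ with a
cell of content $x$ removed, and $f_m(\lambda)=0$ if there is no such diagram
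$\mu$. Each of $\lambda$, $\mu$ determines the other, so
$\|f_m\|^2\le\|f_{m-1}\|^2$.

Thus $\|f_l\|^2\le l!/\prod_{m\in A}m$ whenever $A\subset[1,l]$. Since
$\sum_{\lambda\in\Y_l}(\dim\lambda)^2=l!$, Cauchy--Schwarz yields
\[
\E\prod_{m\in A}\xi_m(x)=\sum_{\lambda\in\Y_l}f_l(\lambda)\frac{\dim\lambda}{l!}
\le\frac{\|f_l\|}{\sqrt{l!}}\le\prod_{m\in A}\frac1{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Depoissonization Lemma]
Let $N$ be a Poisson variable of mean $n$, independent of the growth process.
Then $\lambda^n$ has law $\Pl^{(n)}$ and $\lambda^N$ has law $\Pl_n$. With both
sums taken over $\min(n,N)<m\le\max(n,N)$, put
$$
D(x)=\sum_m\xi_m(x),\qquad
s=\sum_m\frac1{\sqrt m}\le2\bigl|\sqrt N-\sqrt n\bigr|\le\frac{2|N-n|}{\sqrt n}.
$$
Then $\E s^2\le4$, and so $\E s\le2$. Proposition~\ref{steps}, for sets of one
and two elements, gives $\E(D(x)^2\mid N)\le s+s^2$. Hence $\E D(x)^2\le6$ for
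every $x$. Since $D\ge0$, it follows from \eqref{flux} that
$$
\E\bigl(S_{x,y}(\lambda^N)-S_{x,y}(\lambda^n)\bigr)^2
=\E\bigl(D(x)-D(y+1)\bigr)^2\le\E D(x)^2+\E D(y+1)^2\le12 .
$$
The triangle inequality for standard deviations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition~\ref{poissmain} with $\theta=\sqrt n$ and the lemma, the standard
deviation of $S_{x,y}$ under $\Pl^{(n)}$ is $\pi^{-1}\sqrt{\log L}+O(1)$.
Squaring gives \eqref{rate}, as $L\ge2$. For \eqref{limit}, take any $\rho$ with
$\max(|a|,|b|)<\rho<2$.
\end{proof}

\section{Proofs of the estimates of the Bessel kernel}\label{sec_est}

\paragraph{Plan of the proofs}
It remains to prove Proposition~\ref{bulk}. We encode the pair $(J_k,J_{k+1})$ by
one complex number, on which the recurrence acts almost as a rotation. This is
the Pr\"ufer substitution from the theory of Jacobi matrices (see \cite{KLS}).
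The modulus is then fixed by the known arcsine limit of the weights $J_k^2$
(cf.\ \cite{Ko}), which we rederive.

For $|k|<2\theta$ and $0<\phi<\pi$ set
$$
\phi_k=\arccos\frac k{2\theta},\qquad
z_k(\phi)=\sqrt{\frac\theta{\sin\phi}}\,\bigl(J_{k+1}-e^{-i\phi}J_k\bigr),\qquad
z_k=z_k(\phi_k).
$$
For bounded $\theta$ all quantities in \eqref{est1}--\eqref{est3} are bounded, so
we may assume that $\theta$ is large in terms of $r$. Indices lie in $B$, and $C$
denotes constants depending only on $r$. On $B$ we have $\sin\phi_k\ge1/C$ and
$|\phi_j-\phi_k|\le C|j-k|/\theta$.

\subsection{Proof of \eqref{est1}}

Formula \eqref{CD} and the recurrence $J_{k+1}=2\cos\phi_k\,J_k-J_{k-1}$ become
\begin{equation}\label{exact}
(j-k)K(j,k)=\im\bigl(z_j\,\overline{z_k(\phi_j)}\bigr),\qquad\qquad
z_k=e^{i\phi_k}z_{k-1}(\phi_k).
\end{equation}
Moreover,
\begin{equation}\label{imag}
\im z_k=\sqrt{\theta\sin\phi_k}\;J_k,\qquad
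\im(e^{i\phi_k}z_k)=\sqrt{\theta\sin\phi_k}\;J_{k+1}.
\end{equation}
Hence $|\partial_\phi z_k(\phi)|\le C\sqrt\theta\,(|J_k|+|J_{k+1}|)\le C|z_k|$
for $\phi$ between $\phi_j$ and $\phi_k$, and so
\begin{equation}\label{lip}
|z_k(\phi_j)-z_k|\le C|z_k|\,|j-k|/\theta .
\end{equation}
With the second identity in \eqref{exact}, this gives
\begin{equation}\label{rot}
|z_k-e^{i\phi_k}z_{k-1}|\le C|z_{k-1}|/\theta .
\end{equation}
Thus $|z_k|$ changes by a factor $1+O(1/\theta)$ at each step. It takes at most
$4\theta$ steps to cross $B$, so $\max_B|z_k|\le C\min_B|z_k|$. On the other hand,
$B$ has at least $r\theta$ elements, and $\sum_B|z_k|^2\le C\theta$ because
$\sum_kJ_k^2=1$. Therefore
\begin{equation}\label{bdd}
\max_B|z_k|\le C .
\end{equation}
Now \eqref{est1} follows from the first identity in \eqref{exact}, together with
\eqref{lip} and \eqref{bdd}.

\subsection{Proof of \eqref{est2}}

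By \eqref{rot} and \eqref{bdd}, $z_{k-1}^2=e^{-2i\phi_k}z_k^2+O(1/\theta)$. The
numbers $g_k=(1-e^{-2i\phi_k})^{-1}$ are bounded, and $g_k-g_{k-1}=O(1/\theta)$.
Hence
$$
z_k^2=g_k(z_k^2-z_{k-1}^2)+O(1/\theta)=g_kz_k^2-g_{k-1}z_{k-1}^2+O(1/\theta).
$$
The sum over $p<k\le q$ telescopes, with at most $4\theta$ error terms, so it is
$O(1)$. The remaining term $z_p^2$ is bounded by \eqref{bdd}.

\subsection{Proof of \eqref{est3}}

Fix a smooth function $\chi\ge0$ with support in $[-1,1]$ and integral $1$. For
$k\in B$ put
$$
\varepsilon=\theta^{-1/4},\qquad
f(u)=\frac1\varepsilon\,\chi\Bigl(\frac{u-k/\theta}\varepsilon\Bigr),\qquad
Q=\sum_{j\in\Z}f(j/\theta)\,J_j^2 .
$$
For large $\theta$ the support of $f$ lies in $[-r',r']$, where $r'=(r+2)/2$. The
$z_j$ do not depend on $r$, so we may use the estimates already proved with $r'$
in place of $r$. We compute $Q$ in two ways.

For $|j-k|\le\varepsilon\theta$, \eqref{rot} and \eqref{bdd} give
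$|z_j|^2=|z_k|^2+O(\varepsilon)$. By \eqref{imag},
$$
\theta J_j^2=\frac{|z_j|^2-\re z_j^2}{2\sin\phi_j}
=\frac{|z_k|^2-\re z_j^2}{2\sin\phi_k}+O(\varepsilon).
$$
The function $f$ has total variation $O(1/\varepsilon)$, and
$1/(\varepsilon\theta)\le\varepsilon$. So the nonnegative weights
$w_j=f(j/\theta)/\theta$ have sum $1+O(\varepsilon)$ and total variation
$O(\varepsilon)$. By \eqref{est2} and summation by parts,
$\sum_jw_jz_j^2=O(\varepsilon)$. Consequently
\begin{equation}\label{Q1}
Q=\frac{|z_k|^2}{2\sin\phi_k}+O(\varepsilon).
\end{equation}

Next, Parseval's identity for \eqref{gen} and Taylor's formula give, for all real
$s$,
$$
\sum_{j\in\Z}J_j^2e^{isj/\theta}
=\frac1{2\pi}\int_0^{2\pi}e^{2i\theta(\sin(t+s/\theta)-\sin t)}\,dt
=\frac1{2\pi}\int_0^{2\pi}e^{2is\cos t}\,dt+O(s^2/\theta).
$$
Write $f(u)=\int\hat f(s)e^{isu}\,ds$ and integrate this formula against $\hat f$.
Since $|\hat f(s)|=|\hat\chi(\varepsilon s)|$, the error becomes
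$O(\varepsilon^{-3}/\theta)=O(\varepsilon)$. Thus
\begin{equation}\label{Q2}
Q=\frac1{2\pi}\int_0^{2\pi}f(2\cos t)\,dt+O(\varepsilon)
=\int_{-2}^{2}\frac{f(u)\,du}{\pi\sqrt{4-u^2}}+O(\varepsilon)
=\frac1{2\pi\sin\phi_k}+O(\varepsilon).
\end{equation}
Comparing \eqref{Q1} with \eqref{Q2}, we get $|z_k|^2=1/\pi+O(\varepsilon)$. This
is \eqref{est3}, and Proposition~\ref{bulk} is proved.\qed

\begin{thebibliography}{99}

\bibitem{BS} L. V. Bogachev, Z. G. Su, \emph{Central limit theorem for random
partitions under the Plancherel measure}, Doklady Mathematics 75 (2007),
381--384; arXiv:math/0607635.

\bibitem{BOO} A. Borodin, A. Okounkov, G. Olshanski, \emph{Asymptotics of
Plancherel measures for symmetric groups}, J. Amer. Math. Soc. 13 (2000),
481--515. Statements are numbered as in arXiv:math/9905032.

\bibitem{Bu} A. I. Bufetov, \emph{On the Vershik--Kerov conjecture concerning the
Shannon--McMillan--Breiman theorem for the Plancherel family of measures on the
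space of Young diagrams}, arXiv:1001.4275.

\bibitem{DL} A. Deleporte, G. Lambert, \emph{Widom's conjecture: variance
asymptotics and entropy bounds for counting statistics of free fermions},
arXiv:2405.07796.

\bibitem{J1} K. Johansson, \emph{The longest increasing subsequence in a random
permutation and a unitary random matrix model}, Math. Res. Lett. 5 (1998), 63--82.

\bibitem{J2} K. Johansson, \emph{Discrete orthogonal polynomial ensembles and the
Plancherel measure}, Ann. of Math. 153 (2001), 259--296.

\bibitem{KLS} A. Kiselev, Y. Last, B. Simon, \emph{Modified Pr\"ufer and EFGP
transforms and the spectral analysis of one-dimensional Schr\"odinger operators},
Comm. Math. Phys. 194 (1998), 1--45.

\bibitem{Ko} N. Konno, \emph{Limit theorem for continuous-time quantum walk on the
line}, Phys. Rev. E 72 (2005), 026113.

\bibitem{Sa} B. E. Sagan, \emph{The Symmetric Group}, 2nd ed., Graduate Texts in
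Mathematics 203, Springer, 2001.

\bibitem{SLMS} N. R. Smith, P. Le Doussal, S. N. Majumdar, G. Schehr,
\emph{Counting statistics for non-interacting fermions in a $d$-dimensional
potential}, arXiv:2008.01045.

\bibitem{St} R. P. Stanley, \emph{Differential posets}, J. Amer. Math. Soc. 1
(1988), 919--961.

\bibitem{T} K. Tolmachov, \emph{Variance of linear statistic for Plancherel Young
diagrams}, arXiv:1202.1806.

\bibitem{VK} A. M. Vershik, S. V. Kerov, \emph{Asymptotic of the largest and the
typical dimensions of irreducible representations of a symmetric group}, Funct.
Anal. Appl. 19 (1985), 21--31.

\end{thebibliography}
\end{document}
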